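\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Copt}{C_{\mathrm{opt}}}
\newcommand{\du}{\,\mathrm{d}u}
\renewcommand{\epsilon}{\varepsilon}

\title{Sensitivity of Wardrop Equilibria: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a multi-commodity network with positive optimal cost, whose latency functions are polynomials of degree at most $p$ with nonnegative coefficients. Takalloo and Kwon showed that multiplying every demand by $1+\epsilon$, with $\epsilon\geq0$, changes the price of anarchy by a factor between $(1+\epsilon)^{-p}$ and $(1+\epsilon)^{p}$. We give a short, self-contained proof in which the main step is one application of the mean value theorem.
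\end{abstract}

\section{Introduction and Notation}

This note concerns the response of traffic equilibria \citep{wardrop1952} to a proportional increase in travel demand. Their inefficiency is measured by the price of anarchy (PoA), the total cost at equilibrium divided by the least possible total cost \citep{koutsoupias1999,roughgarden2002}. We assume that the latency functions are polynomials of degree at most $p$ with nonnegative coefficients and that the least total cost is positive. We write $\lambda=1+\epsilon\geq1$ for the factor by which all demands are multiplied.

For a \emph{single} commodity, \citet{englert2010} proved that the PoA grows by a factor of at most $\lambda^p$. \citet[Theorem 6]{takalloo2020} extended this bound to \emph{any number} of commodities and added the lower bound $\lambda^{-p}$. Related work treats the differentiability of the PoA as a function of the demand \citep{cominetti2019,wang2026} and its H\"older continuity under more general perturbations \citep{wu2020}.

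The difficult part of the theorem is that the equilibrium cost grows by a factor of at most $\lambda^{p+1}$. For this, Takalloo and Kwon invoke the proof of Theorem 3 of Englert et al., which they outline in the proof of their Lemma 3. That argument first reduces to monic monomial latencies. It then combines two inequalities for the potential function and a relation between the two costs, using the multipliers $p$, $(p+1)\lambda^p-1$ and $\lambda^p-1$. Finally, it requires the signs of two families of coefficients, each depending on $\lambda$, $p$ and the degree of an edge.

We start from the same two potential inequalities, but need neither the reduction, nor the multipliers, nor the sign estimates. By the mean value theorem, the two inequalities yield an \emph{intermediate} demand at which the new equilibrium, scaled down, costs no more than the old equilibrium, scaled up. The bound follows at once. This step is our contribution; the other steps are known, and we prove them in a few lines each so that no sensitivity result has to be quoted. The proof is complete by the end of Section~\ref{sec:main}.

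\section{Preliminaries}

Let $G=(V,E)$ be a finite directed graph, with parallel edges allowed. Commodity $i\in[k]=\{1,\dots,k\}$ has demand $d_i\geq0$ and a finite nonempty set of paths $\Pc_i$. A flow $x$ assigns an amount $x_P\geq0$ to each path, and it is feasible for the instance $(G,(d_i),\ell)$ if $\sum_{P\in\Pc_i}x_P=d_i$ for every $i$. Hence $x$ is feasible for $(G,(d_i),\ell)$ exactly when $\lambda x$ is feasible for $(G,(\lambda d_i),\ell)$. Edge $e$ carries the load $x_e=\sum_{P\ni e}x_P$, and its latency function is
\[
\ell_e(u)=\sum_{m=0}^p b_{em}u^m,\qquad b_{em}\geq0.
\]
We write $\ell_P(x)=\sum_{e\in P}\ell_e(x_e)$ and $\mu_i(x)=\min_{P\in\Pc_i}\ell_P(x)$. The total cost and the potential of $x$ are
\[
C(x)=\sum_{e\in E}\ell_e(x_e)x_e
\qquad\text{and}\qquad
\Phi(x)=\sum_{e\in E}\int_0^{x_e}\ell_e(u)\du .
\]
Every monomial of $C$ has a nonnegative coefficient and a degree between $1$ and $p+1$, so
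\begin{equation}\label{eq:scale}
s\,C(x)\leq C(sx)\leq s^{p+1}C(x)\qquad\text{for all } s\geq1.
\end{equation}

\begin{definition}
A feasible flow $f$ is an \emph{equilibrium} if $\ell_P(f)=\mu_i(f)$ whenever $P\in\Pc_i$ and $f_P>0$. A feasible flow is \emph{optimal} if it has the least total cost among feasible flows; this cost is denoted by $\Copt$.
\end{definition}

Equilibria exist, and all equilibria of an instance have the same total cost \citep{beckmann1956,roughgarden2002}. Thus the PoA $\rho=C(f)/\Copt$ is well defined when $\Copt>0$. We recall two classical properties of equilibria, together with their proof.

\begin{lemma}[\citealp{beckmann1956,smith1979}]\label{lem:classical}
If $f$ is an equilibrium and $x$ is feasible for the same instance, then
\[
\textup{(a)}\quad \sum_{e\in E}\ell_e(f_e)x_e\geq C(f),
\qquad\qquad
\textup{(b)}\quad \Phi(x)\geq\Phi(f).
\]
\end{lemma}

\begin{proof}
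We have $\sum_e\ell_e(f_e)x_e=\sum_P\ell_P(f)x_P\geq\sum_i\mu_i(f)d_i$, with equality for $x=f$. This is (a). Since each $\ell_e$ is non-decreasing, (a) gives
\[
\Phi(x)-\Phi(f)=\sum_{e\in E}\int_{f_e}^{x_e}\ell_e(u)\du\geq\sum_{e\in E}\ell_e(f_e)(x_e-f_e)\geq0.\qedhere
\]
\end{proof}

\section{Changes of the Price of Anarchy}\label{sec:main}

Fix $\epsilon\geq0$ and $\lambda=1+\epsilon$. Unprimed symbols refer to $(G,(d_i),\ell)$ and primed symbols to $(G,(\lambda d_i),\ell)$. Theorems~\ref{thm:opt}, \ref{thm:eq} and \ref{thm:poa} below are Theorems 4, 5 and 6 of \citet{takalloo2020}. We begin with the optimal cost, for which we follow their argument.

\begin{theorem}\label{thm:opt}
For polynomial latency functions of degree at most $p$ with nonnegative coefficients,
\[
\lambda\,\Copt\leq\Copt'\leq\lambda^{p+1}\Copt .
\]
\end{theorem}

\begin{proof}
Let $h$ and $h'$ be optimal flows of the two instances. Optimality and \eqref{eq:scale} give
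\begin{equation}\label{eq:opt}
\lambda\,C(h)\leq\lambda\,C(h'/\lambda)\leq C(h')\leq C(\lambda h)\leq\lambda^{p+1}C(h).
\end{equation}
Here $C(h)=\Copt$ and $C(h')=\Copt'$.
\end{proof}

The equilibrium cost obeys the same bounds. The proof of the upper bound is the new step. For the lower bound we write out the monotonicity argument of \citet{dafermos1984} in the case of proportional demands.

\begin{theorem}\label{thm:eq}
For polynomial latency functions of degree at most $p$ with nonnegative coefficients, any equilibria $f$ and $f'$ of the two instances satisfy
\[
\lambda\,C(f)\leq C(f')\leq\lambda^{p+1}C(f).
\]
\end{theorem}

\begin{proof}
For $\lambda=1$ the two instances coincide, so let $\lambda>1$. Put $g=f'/\lambda$. Then $g$ is feasible for the first instance and $\lambda f$ is feasible for the second.

\emph{Upper bound.} For $t>0$, let $H(t)=\Phi(tf)-\Phi(tg)$. The chain rule gives
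\[
\frac{\mathrm{d}H}{\mathrm{d}t}=\frac{C(tf)-C(tg)}{t},
\]
and Lemma~\ref{lem:classical}(b), applied to $f$ and to $f'=\lambda g$, gives $H(1)\leq0\leq H(\lambda)$. By the mean value theorem, there is a $t\in(1,\lambda)$ with $C(tg)\leq C(tf)$. Using \eqref{eq:scale} with $s=\lambda/t$ and then with $s=t$, we get
\begin{equation}\label{eq:key}
C(f')=C(\lambda g)\leq(\lambda/t)^{p+1}C(tg)\leq(\lambda/t)^{p+1}C(tf)\leq\lambda^{p+1}C(f).
\end{equation}

\emph{Lower bound.} Lemma~\ref{lem:classical}(a), applied to the pairs $(f,g)$ and $(f',\lambda f)$, gives $\sum_e\ell_e(f_e)f'_e\geq\lambda C(f)$ and $\sum_e\ell_e(f'_e)f_e\geq C(f')/\lambda$. Since each $\ell_e$ is non-decreasing,
\begin{align*}
0&\leq\sum_{e\in E}\big(\ell_e(f'_e)-\ell_e(f_e)\big)(f'_e-f_e)\\
&\leq C(f')+C(f)-\frac{C(f')}{\lambda}-\lambda\,C(f)
=(\lambda-1)\Big(\frac{C(f')}{\lambda}-C(f)\Big).\qedhere
\end{align*}
\end{proof}

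Dividing the two estimates gives the main theorem.

\begin{theorem}\label{thm:poa}
Suppose that the latency functions are polynomials of degree at most $p$ with nonnegative coefficients and that $\Copt>0$. For every $\epsilon\geq0$, the prices of anarchy $\rho$ of $(G,(d_i),\ell)$ and $\rho'$ of $(G,((1+\epsilon)d_i),\ell)$ satisfy
\[
\frac{1}{(1+\epsilon)^p}\leq\frac{\rho'}{\rho}\leq(1+\epsilon)^p .
\]
\end{theorem}

\begin{proof}
The ratio $\rho'/\rho$ is the quotient of $C(f')/C(f)$ by $\Copt'/\Copt$. By Theorems~\ref{thm:opt} and~\ref{thm:eq}, both numbers lie in $[\lambda,\lambda^{p+1}]$.
\end{proof}

\section{Examples and Insights}

The chain \eqref{eq:opt} suggests comparing $f'$ directly with $\lambda f$, which amounts to taking $t=\lambda$ in \eqref{eq:key}. This can fail. Take two parallel edges with latencies $u^2+8$ and $u$, demand $10$, and $\lambda=5$. The equilibria are $f=(1,9)$ and $f'=(6,44)$, and
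\[
C(f')=2200>2190=C(5f).
\]
With $g=f'/5$, however,
\[
C(tf)-C(tg)=t\,(-0.728\,t^2+3.56\,t-1.6),
\]
which is positive on $[1,4]$. The comparison therefore holds at an intermediate demand. The location of that demand does not matter, because $t$ cancels in \eqref{eq:key}.

The proof never treats the monomials of a latency function separately, except to obtain \eqref{eq:scale}. Consequently, Theorems~\ref{thm:opt}--\ref{thm:poa} hold with the same proofs for any real $p\geq0$ and any continuous, nonnegative, non-decreasing latency functions with $\ell_e(su)\leq s^p\ell_e(u)$ for all $s\geq1$ and $u\geq0$. For instance, concave latency functions of this kind qualify with $p=1$.

\section{Discussion on the Non-attainment of the Bounds}

The bounds in Theorems~\ref{thm:opt} and~\ref{thm:eq} are attained on a single edge with latency $1$ or $u^p$. For Theorem~\ref{thm:poa}, \citet[Section 5]{takalloo2020} rule out equality for large $\epsilon$ and give necessary conditions for it in general, without reaching a conclusion. Their conditions on the optimal flows (their Lemmas 2 and 4, rederived below) are enough to exclude equality, once combined with the following fact.

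\begin{lemma}\label{lem:pure}
Let $h$ be an optimal flow for polynomial latency functions with nonnegative coefficients. Suppose there is a $q$ such that $\ell_e(u)=b_{eq}u^q$ on every edge with $h_e>0$. Then $h$ is an equilibrium.
\end{lemma}

\begin{proof}
Let $\ell^*_e(u)=\sum_m(m+1)b_{em}u^m$ be the derivative of $u\,\ell_e(u)$, and let $\ell^*_P(h)=\sum_{e\in P}\ell^*_e(h_e)$. If $h_e>0$, then $\ell^*_e(h_e)=(q+1)\ell_e(h_e)$. If $h_e=0$, then $\ell^*_e(h_e)=\ell_e(h_e)\leq(q+1)\ell_e(h_e)$. Let $P,Q\in\Pc_i$ with $h_P>0$. Moving flow from $P$ to $Q$ cannot lower the cost, so $\ell^*_P(h)\leq\ell^*_Q(h)$. Hence
\[
(q+1)\ell_P(h)=\ell^*_P(h)\leq\ell^*_Q(h)\leq(q+1)\ell_Q(h).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:strict}
Under the assumptions of Theorem~\ref{thm:poa}, if $p\geq1$ and $\epsilon>0$, then both of its inequalities are strict.
\end{theorem}

\begin{proof}
Suppose $\rho'/\rho=\lambda^p$. Then $\Copt'=\lambda\Copt$, and \eqref{eq:opt} forces $\lambda C(h'/\lambda)=C(h')$. Comparing terms, we find $b_{em}=0$ whenever $h'_e>0$ and $m>0$. Lemma~\ref{lem:pure} with $q=0$ gives $\rho'=1$, so $\rho'/\rho\leq1$, a contradiction.

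Suppose $\rho'/\rho=\lambda^{-p}$. Then $\Copt'=\lambda^{p+1}\Copt$, and \eqref{eq:opt} forces $C(\lambda h)=\lambda^{p+1}C(h)$. Now $b_{em}=0$ whenever $h_e>0$ and $m<p$. Lemma~\ref{lem:pure} with $q=p$ gives $\rho=1$, so $\rho'/\rho\geq1$, again a contradiction.
\end{proof}

Theorem~\ref{thm:strict} concerns individual instances. It does not decide whether the exponent $p$ can be lowered uniformly over all instances.

\end{document}
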